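# Random Subspace with Trees Under Memory Constraints: The Exact Soundness Condition and the Optimal Number of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection is harder when only $q$ of the $p$ input variables can be loaded at once. For this setting, Sutera et al. introduced the sequential random subspace (SRS) method. They proved that, with infinite samples and infinitely many trees, it finds every strongly relevant variable provided that all $r$ relevant variables fit into memory. We strengthen this theorem for the same algorithm in the infinite sample setting.

We first give the exact worst-case condition for soundness, in terms of $r$, the size $m$ of a Markov boundary and an interaction order $\ell$. Under the composition property, $m\le q$ is enough as soon as one memory slot is left for exploration. We then show, for strictly positive distributions and fixed $m$, that SRS needs $O\big((p/q)^{\ell}\max\{1,r/q\}^{m-\ell}\big)$ trees, whatever the tree randomization. No method that examines $q$ features at a time has a better worst-case rate. We obtain similar results for finding all relevant variables. The upper bounds rest on the fact that a single fully developed tree detects, with high probability, what was so far guaranteed only for an infinite forest.

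## 1 Motivation

We study feature selection when the memory can hold only $q$ of the $p$ input variables. The random subspace (RS) method [2] meets this constraint by growing each tree of an ensemble on $q$ random features. Its sequential version SRS, due to Sutera et al. [1], reserves a fraction $\alpha$ of the memory for features detected by earlier trees.

Two theorems support SRS (see also [4]). The first says that if the number $r$ of relevant variables is at most $q$, an infinite ensemble finds all strongly relevant variables [1, Theorem 2]. The second says that, for positive distributions with the composition property (PC distributions), minimal conditionings can be arranged in chains [1, Theorem 3]. From the latter, the authors infer that the number of trees grows almost linearly with the degree of the relevant variables.

These results have three limitations. The hypothesis $r\le q$ counts every redundant variable. The numbers of trees are computed in three scenarios only, and for a simplified tree growing procedure. Finally, they do not tell whether another method could be much faster.

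Adaptive subspace sampling has since been studied with other base learners [5, 6, 7]. The guarantees in [5, 6] assume that the selection criterion detects the signals in a suitable order, which is what has to be proved in the case of trees. For independent inputs, the statistical query complexity of support recovery is governed by a leap exponent [8, 9]. That setting has no weakly relevant variables, and hence no competition between useful and redundant variables for the memory.

Sections 2 and 3 fix the setting. In Section 4, we prove (1) a necessary and sufficient worst-case condition for soundness, which contains [1, Theorem 2], (2) detection guarantees for one tree, (3) bounds on the number of unsimplified trees for general strictly positive distributions, including when $r>q$, and (4) lower bounds that match these rates and hold for every method with the same memory constraint.

## 2 Feature selection and tree-based methods

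This section introduces the notions of relevance and the tree model.

### 2.1 Feature relevance and interaction order

Let $V$ be the set of the $p$ inputs and $Y$ the output. All variables have finite ranges, and each input takes at least two values. We use the definitions of [10] relative to a subset $Q\subseteq V$. When $Q$ is not mentioned, it is $V$.

**Definition 1.** A variable $X\in Q$ is **relevant in $Q$** if $Y\not\perp X\mid B$ for some $B\subseteq Q\setminus\{X\}$. It is **strongly relevant in $Q$** if this holds for $B=Q\setminus\{X\}$. A subset $S\subseteq Q$ is a **blanket** of $Q$ if $Y\perp Q\setminus S\mid S$. A **Markov boundary** is a minimal blanket of $V$.

We write $\mathrm{str}(Q)$ for the set of variables strongly relevant in $Q$, and $V^*$ for the set of relevant variables. We assume $r=|V^*|\ge1$. The **degree** of a relevant variable $X$ is the least size of a set $B$ with $Y\not\perp X\mid B$, and $d$ denotes the largest degree.

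We fix a Markov boundary $M$ and let $m=|M|$. The distribution is **strictly positive** if every combination of input values has positive probability. In that case $M=\mathrm{str}(V)$ [11].

**Definition 2.** The **interaction order** $\ell(W)$ of $W\subseteq V$ is the least integer $k\ge1$ with the following property. Whenever $B\subseteq V$, $D\subseteq W\setminus B$ and $Y\not\perp D\mid B$, some $A\subseteq D$ with $|A|\le k$ satisfies $Y\not\perp A\mid B$. We set
$$\ell=\ell(M),\qquad L=\min\{\ell(V),\,d+1\}.$$

These numbers are defined for every distribution, and $1\le\ell\le m\le r$. The notion is modelled on the margin of Margaritis [12]; see also [14].

The **composition** property states that $S\perp T\mid B$ and $S\perp U\mid B$ imply $S\perp T\cup U\mid B$, for disjoint subsets of $V\cup\{Y\}$. It gives $\ell=L=1$, and so does its special case $S=\{Y\}$, known as local composition [13]. A **PC** distribution is strictly positive and satisfies composition.

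The next proposition adapts the usual argument for forward selection [12, 15].

**Proposition 1.** *Let $B$ be minimal for inclusion such that $Y\not\perp X\mid B$, and let $W=B\cup\{X\}$. Then $W\subseteq V^*$. Moreover, for every $S\subsetneq W$ there is a nonempty $A\subseteq W\setminus S$ with $|A|\le\ell(V)$ and $A\subseteq\mathrm{str}(S\cup A)$.* (Proof in Appendix A)

When $\ell(V)=1$, repeated application from $S=\emptyset$ orders $W$ so that each variable depends on $Y$ given its predecessors. By minimality of $B$, the variable $X$ comes last. This gives [1, Theorem 3] without positivity, and shows that the chain can be resumed from any subset.

### 2.2 Randomized trees and variable importances

As in [1, 3], trees are fully developed, use multi-way splits and are grown from an infinite sample. A node of a tree on $Q$ corresponds to an event $B=b$ of positive probability, where $B\subseteq Q$ is the set of variables used above it. It is a leaf if $B=Q$ or if $Y$ is constant on this event.

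At any other node, $\min\{K,|Q\setminus B|\}$ candidates are drawn uniformly among the unused variables. The node is split on a candidate $X$ of largest **gain** $I(Y;X\mid B=b)$, even if this gain is zero. Ties are broken uniformly, and different nodes use independent random draws.

We say that the tree **finds** $X$ if some node is split on $X$ with positive gain. This is the same as saying that the mean decrease impurity importance of $X$ is positive.

## 3 Sequential random subspace

Let $1\le K\le q\le p$, $\alpha\in[0,1]$ and $a=\lfloor\alpha q\rfloor$. We analyse the algorithm of [1] without modification.

> **Algorithm 1 (SRS).** Start from $F=\emptyset$. At each iteration:
> 1. Draw uniformly $R\subseteq F$ of size $\min\{a,|F|\}$, then $C\subseteq V\setminus R$ of size $q-|R|$.
> 2. Grow one tree on $Q=R\cup C$ with parameter $K$.
> 3. Add to $F$ the variables that this tree finds.

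RS is the case $\alpha=0$. We write $F_T$ for the set $F$ after $T$ iterations. Irrelevant variables always have zero gain, so $F_T\subseteq V^*$. Let
$$\tau=\min\{T:\mathrm{str}(V)\subseteq F_T\}.$$
We call SRS **sound** for a distribution if $\tau<\infty$ almost surely.

## 4 Theoretical analysis

We first determine when $\tau$ is finite, and then how large it is.

### 4.1 Soundness

**Theorem 1.** *For every distribution and all $\alpha$ and $K$, SRS is sound if*
$$r\le q\qquad\text{or}\qquad\big(m\le q\ \text{ and }\ \ell\le q-a\big).\tag{1}$$
*Conversely, suppose that integers $1\le\ell\le m\le r\le p$ violate (1). Then there is a strictly positive distribution with these parameters for which SRS is not sound, whatever $K$. If $\ell=1$, it can be chosen PC.* (Proof in Appendix C)

The first alternative in (1) is [1, Theorem 2]. The second puts no limit on $r$. In particular, under composition, SRS is sound for all $\alpha<1$ and all $K$ as soon as one Markov boundary fits into memory.

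**Discussion.** For $r>q$, Proposition 5 of [1] states, without proof, that a strongly relevant variable of degree less than $(1-\alpha)q$ is found for every $K$. The following example shows that a condition on the degree alone is not sufficient.

**Example 1.** Let $Y_1,Y_2,Y_3,U,U'$ be independent fair bits, and set $Y=(Y_1,Y_2,Y_3)$ and
$$X_1=(Y_1,U),\qquad X_2=(Y_1,Y_2,U'),\qquad X_3=(Y_1,Y_2,U\oplus U'\oplus Y_3).$$
Then $X_1$ is strongly relevant and has degree $0$. Take $q=K=2$ and $\alpha=0$. At the root, $X_1$ has a gain of one bit, against two bits for $X_2$ or $X_3$. Below the root, its gain is zero. It is therefore never found.

### 4.2 Convergence

All distributions in this subsection are strictly positive.

**What one tree finds.** A tree can miss a relevant variable by using it too early, or by masking it with another variable. However, every split on an uninformative variable produces at least two subtrees, and each of them is an independent new attempt. The following theorem quantifies this effect. Let
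$$\eta(s,u)=\min\Big\{1-\frac1s,\ \frac4u+s(u+1)2^{-u}\Big\},$$
with $\eta(s,0)=1-1/s$. On integers, $\eta$ is nondecreasing in $s$ and nonincreasing in $u$.

**Theorem 2.** *Grow a single tree on a set $Q$ of $q$ variables.*

*(a) Let $s=|\mathrm{str}(Q)|$. For every $K$, each variable of $\mathrm{str}(Q)$ is found with probability at least $1-\eta(s,q-s)$.*

*(b) Suppose that $k$ variables are relevant in $Q$ and that $40Kk\le q$. Then all $k$ of them are found with probability at least $1-8Kk/q$.*

(Proof in Appendix D)

With $q=p$, this applies to ordinary forests. When most variables are irrelevant, one tree then achieves with high probability what [3, Theorem 3] and [1, Theorem 2] obtain from an infinite ensemble. Part (b) also quantifies the remark that irrelevant variables weaken masking [4].

An error of order $1/q$ cannot be avoided. If the inputs are independent fair bits and $Y$ is the parity of two of them, each of these two is used at the root with probability $1/q$, and is then missed.

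**Finding the strongly relevant variables.** Let
$$\rho=\max\Big\{2,\frac{p}{q-r+1}\Big\}\quad(\text{for }r\le q),\qquad \Gamma(n,k)=\Big(\frac pq\Big)^{k}\max\Big\{1,\frac rq\Big\}^{n-k}.$$
Below, $b_\alpha$ denotes a constant that depends only on $\alpha$.

**Theorem 3.** *The following holds for every $K$.*

*(a) If $r\le a$, then*
$$\mathbb E\tau\le\frac{m}{\ell}\cdot\frac{\rho^{\ell}}{1-\eta(r,q-r)}.$$

*(b) If $0<\alpha<1$ and $4m\le\min\{a,q-a\}$, then for every $r$,*
$$\mathbb E\tau\le b_\alpha^{\,m}\,\Gamma(m,\ell).$$

(Proof in Appendix E)

For fixed $\ell$, the bound in (a) is $(1+o(1))(m/\ell)(p/q)^\ell$ when $r/q\to0$ and $q/p\to0$.

**Example 2.** For $p=10^4$, $q=100$, $r=5$ and $\alpha=1$, Table 1 of [1] reports 506 iterations for simplified trees in the chaining scenario. Theorem 3(a) gives at most 544 for actual trees, for every $K$ and every PC distribution with five relevant variables.

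**Finding all relevant variables.** When $K$ is not too large, weakly relevant variables are found as well, and the degree takes the place of $m$.

**Theorem 4.** *Let $0<\delta<1$. We have $\mathbb P(F_T=V^*)\ge1-\delta$ in each of the following cases.*

*(a) $r\le a$, $40Kr\le q$, and*
$$T\ge\frac{\rho^{L}}{1-8Kr/q}\Big(\sqrt{d/L}+\sqrt{\ln(r/\delta)}\Big)^2.$$

*(b) $\alpha\le1/(160K)$, $r\le p/(160K)$, $d<a$, and*
$$T\ge b_\alpha^{\,d+1}\,\Gamma(d+1,L)\,\big(1+\ln(r/\delta)\big).$$

(Proof in Appendix F)

For PC distributions and fixed $\delta$, part (a) gives $O\big((p/q)(d+1+\ln r)\big)$ trees. Under its hypotheses, the linear growth in the degree announced in [1] therefore holds for the actual algorithm.

**Optimality.** A **$q$-memory procedure** works in $T$ rounds. In each round, it chooses a set $Q$ of at most $q$ inputs and receives the exact joint law of $(Y,Q)$. It may be adaptive and randomized, keep all past answers, and use unlimited computation. It **succeeds** if it outputs a set $F$ with $\mathrm{str}(V)\subseteq F\subseteq V^*$. SRS is such a procedure.

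**Theorem 5.** *Let $1\le\ell\le m\le r\le p/2$ and $m\le q$. Consider a $q$-memory procedure that succeeds with probability at least $4/5$ on every strictly positive distribution with parameters $\ell,m,r$.*

*(a) We have $T\ge2^{-m-2}\,\Gamma(m,\ell)$. This holds even if success is required only when $d=m-1$ and $L=\ell$.*

*(b) If $r=m$ and $\ell$ divides $m$, then $T\ge\frac m\ell\big(\frac1{10}(p/q)^\ell-1\big)$. On one such distribution, SRS has $\mathbb E\tau\ge\frac m\ell\big((p/q)^\ell-1\big)$ for all $\alpha$ and $K$.*

*For $\ell=1$, both parts remain true within the class of PC distributions.* (Proof in Appendix G)

**Discussion.** By part (a), the bound of Theorem 3(b) is optimal among all $q$-memory procedures, up to a factor that depends only on $m$ and $\alpha$. The bound of Theorem 4(b) is optimal up to its logarithm and a factor that depends only on $d$ and $\alpha$. By part (b), the leading term of Theorem 3(a) is attained by SRS, constant included, and no procedure improves on it by more than a constant factor in the worst case.

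The rate also shows what redundancy costs. For PC distributions and fixed $m$, it is $p/q$ as long as $r\le q$, and $(p/q)(r/q)^{m-1}$ beyond. When $r$ is proportional to $p$, this is the order $(p/q)^m$ of the time that RS takes to draw the whole Markov boundary. In particular, the PC assumption alone does not give linear growth in the degree: for $r\ge4q$, every procedure needs exponentially many rounds in $d$ in the worst case.

## 5 Conclusions and future work

The requirement that all relevant variables fit into memory can be replaced by condition (1), which cannot be weakened in terms of $\ell$, $m$ and $r$. For strictly positive distributions, the infinite ensemble can be replaced by a number of trees whose dependence on $p$, $q$ and $r$ is optimal.

As in [1], the analysis assumes discrete variables and an infinite sample. Theorem 2 makes use of deep nodes, which a finite sample may not populate, and we make no claim about that setting. Extending the bounds to it, and determining the exact dependence on $m$ when $r>q$, are left open.

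# Supplementary material

## A Preliminary facts and proof of Proposition 1

Write $I(S)=I(Y;S)$. This set function is nondecreasing, and $Y\perp A\mid B$ if and only if $I(A\cup B)=I(B)$. Thus $S\subseteq Q$ is a blanket of $Q$ if and only if $I(S)=I(Q)$, and $X\in\mathrm{str}(Q)$ if and only if $I(Q\setminus\{X\})<I(Q)$. We use five elementary facts.

**(P1)** Every blanket of $Q$ contains $\mathrm{str}(Q)$. If $Q$ is a blanket of $V$, then $\mathrm{str}(V)\subseteq\mathrm{str}(Q)$. Both statements follow from the monotonicity of $I$.

**(P2)** If $S,N\subseteq Q$ and all variables of $N$ are irrelevant in $Q$, then $I(S\cup N)=I(S)$, as one sees by adding them one at a time. In particular, $V^*$ is a blanket of $V$, and $M\subseteq V^*$.

**(P3)** Suppose that the distribution is strictly positive. If $S$ is a blanket of $Q$, then $P(Y\mid Q=x)=P(Y\mid S=x_S)$ for every $x$. Changing one coordinate outside $\mathrm{str}(Q)$ never changes $P(Y\mid Q=x)$, so $\mathrm{str}(Q)$ is a blanket of $Q$. An unused variable $X$ has positive gain at $B=b$ exactly when $P(Y\mid B=b,X=x)$ depends on $x$.

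**(P4)** A uniform $c$-subset of an $n$-set contains $k\le c$ given elements with probability
$$\prod_{i=0}^{k-1}\frac{c-i}{n-i}\ \ge\ \Big(\frac cn\Big)^k\frac{k!}{k^k}\ \ge\ \Big(\frac c{en}\Big)^k.$$

**(P5)** Let $\omega(x)=x/(1-x)$, so that $x\le\omega(x)$. For $x,\beta\in[0,1)$,
$$\omega\big(\beta+(1-\beta)x^2\big)\le\frac{\beta+\omega(x)/2}{1-\beta}.$$
Indeed, the left side equals $\frac1{(1-\beta)(1-x^2)}-1$, and $\frac1{1-x^2}=1+\omega(x)\frac{x}{1+x}\le1+\frac{\omega(x)}2$.

We generate the split at a node as follows. Order the unused variables uniformly at random, take the first $K$ as candidates (all of them if there are fewer), and choose the first candidate of largest gain. This has the law described in Section 2.2.

*Proof of Proposition 1.* We have $I(B)<I(W)$. For $Z\in B$, minimality gives
$$I(W\setminus\{Z\})=I(B\setminus\{Z\})\le I(B)<I(W).$$
Hence $\mathrm{str}(W)=W$. It follows that $W\subseteq V^*$ and that $I(S)<I(W)$ for every $S\subsetneq W$.

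Choose $A\subseteq W\setminus S$ of least size such that $I(S\cup A)>I(S)$. Then $1\le|A|\le\ell(V)$. For each $Z\in A$, we have $I((S\cup A)\setminus\{Z\})=I(S)<I(S\cup A)$, so $Z\in\mathrm{str}(S\cup A)$. ∎

## B Two families of distributions

These families serve for all the negative results. Let $(U_X)_{X\in V}$ be independent uniform signs. A *noisy copy* of a sign is obtained by flipping it with probability $1/3$, independently of everything else.

### B.1 A Markov boundary hidden among redundant variables

This construction is based on parity secret sharing. Let $1\le\ell\le m\le r\le p$. Choose $G\subseteq V$ of size $r-\ell$, then $M_0\subseteq G$ of size $m-\ell$ and $M_1\subseteq V\setminus G$ of size $\ell$. Set
$$M=M_0\cup M_1,\qquad\xi=\prod_{X\in M}U_X.$$
Let $Y$ and $(\xi_X)_{X\in G}$ be noisy copies of $\xi$. The input $X$ is the pair $(U_X,\xi_X)$ if $X\in G$, and it is $U_X$ otherwise. This distribution is strictly positive.

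**Lemma 1.** *(i) If $M\not\subseteq Q$, the law of $(Y,Q)$ is the one obtained by replacing $\xi$ with a uniform sign independent of all the $U_X$. In particular, it does not depend on $(M_0,M_1)$.*

*(ii) For disjoint $B,D\subseteq V$, we have $Y\not\perp D\mid B$ if and only if $M\not\subseteq B$ and at least one of $D\cap G\neq\emptyset$ and $M\subseteq B\cup D$ holds.*

*Proof.* (i) The product $\xi$ has a factor $U_X$ with $X\notin Q$. It is therefore uniform and independent of $(U_X)_{X\in Q}$.

(ii) If $M\subseteq B$, then $B$ determines $\xi$ and $Y\perp D\mid B$. Suppose $M\not\subseteq B$. By (i), $\mathrm{Var}(\xi\mid B)>0$. There are three cases.

- If some $X$ lies in $D\cap G$, then $\mathrm{Cov}(Y,\xi_X\mid B)=\mathrm{Var}(\xi\mid B)/9>0$.
- If $M\subseteq B\cup D$, then $\xi$ is a function of $B\cup D$, and $\mathrm{Cov}(Y,\xi\mid B)=\mathrm{Var}(\xi\mid B)/3>0$.
- Otherwise, (i) applied to $B\cup D$ shows that $D$ consists of signs that are jointly independent of $(Y,B)$. ∎

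By (ii), $\mathrm{str}(V)=M$ and $V^*=G\cup M_1$. The variables of $G$ have degree $0$. Those of $M_1$ have degree $m-1$, and a tree on $Q$ can find one of them only if $M\subseteq Q$.

Any dependence $Y\not\perp D\mid B$ persists when $D$ is reduced to one variable of $D\cap G$ or, if there is none, to $M\setminus B\subseteq M_1$. The dependence $Y\not\perp M_1\mid M_0$ cannot be reduced. Hence $\ell(M)=\ell(V)=\ell$. The distribution thus has parameters $\ell,m,r$, with $d=m-1$ and $L=\ell$.

### B.2 A chain of blocks

This is a staircase function of the kind studied in [8, 9]. Let $m=h\ell$, let $A_1,\dots,A_h$ be disjoint $\ell$-subsets of $V$, and put $W_j=A_1\cup\dots\cup A_j$, with $W_0=\emptyset$. The inputs are the signs $U_X$. For $0\le j\le h$, define the distribution $P_j$, with $Y\in\{-1,1\}$, by
$$\mathbb E[Y\mid V]=\sum_{i=1}^{j}3^{-i}\prod_{X\in W_i}U_X.$$
Conditioning on $Q$ in place of $V$ keeps exactly the terms with $W_i\subseteq Q$. Therefore:

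- if $W_j\not\subseteq Q$, then $(Y,Q)$ has the same law under $P_h$ and $P_{j-1}$;
- under $P_h$, we have $Y\not\perp D\mid B$ exactly when some $W_i$ is contained in $B\cup D$ but not in $B$.

In the second statement, $D$ can be reduced to $A_i\setminus B$ for the least such $i$. The dependence $Y\not\perp A_1$ cannot be reduced. So $P_h$ is strictly positive, has $M=V^*=W_h$, and has interaction order $\ell$. A tree on $Q$ can find a variable of $A_j$ only if $W_j\subseteq Q$.

### B.3 Enforcing composition when $\ell=1$

Take a new uniform sign, independent of $(V,Y)$, and append a noisy copy of it to every input. This preserves strict positivity and all values $I(S)$. It also preserves the equalities between laws stated above.

Two noisy copies remain dependent given any set of other noisy copies, by the covariance computation of Lemma 1. The appended coordinates are independent of the original variables. Hence any two enlarged inputs are dependent given any set of other variables, whether or not this set includes $Y$.

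Now suppose that $S\perp T\mid B$ and $S\perp U\mid B$, with $S,T,U$ nonempty and disjoint. If $S$ contained an input, we would have $T=U=\{Y\}$, which contradicts disjointness. So $S=\{Y\}$. No single variable of $T\cup U$ depends on $Y$ given $B$, and $\ell(V)=1$, so $Y\perp T\cup U\mid B$. The enlarged distribution is therefore PC, and the arguments below apply to it unchanged.

## C Proof of Theorem 1

The following lemma extends to sets of variables the tie-breaking argument used for [1, Theorem 2].

**Lemma 2.** *Let $Q$ be the disjoint union of $B$ and $D$, with $Y\not\perp D\mid B$. For every $K$, a tree on $Q$ finds some variable of $D$ with positive probability.*

*Proof.* Choose $b$ of positive probability with $I(Y;D\mid B=b)>0$. Consider a node whose used variables form a proper subset of $B$ and take their values in $b$. It is not a leaf, because $Y$ is not constant given $B=b$.

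With positive probability, an unused variable of $B$ comes first in the ordering at this node. Then either this variable is chosen, or the chosen variable has strictly larger, hence positive, gain. So either a variable of $D$ is found, or the node is split on a variable of $B$ and we move to the child that agrees with $b$.

With positive probability, we therefore find a variable of $D$ or reach the node $B=b$. In the subtree of that node, only variables of $D$ are used. Their gains, weighted by the conditional probabilities of the nodes, sum to $I(Y;D\mid B=b)>0$. One of these gains is positive. ∎

**Sufficiency.** The sets $F_T$ form an increasing Markov chain with finitely many states. It suffices to show that any $F\subseteq V^*$ that misses some $X\in\mathrm{str}(V)$ grows with positive probability. A $q$-set $Q$ can be drawn if and only if $|Q\cap F|\ge\min\{a,|F|\}$. Under (1), one of three cases occurs.

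*Case 1: $r\le q$.* Any $q$-set $Q\supseteq V^*$ can be drawn, and it is a blanket of $V$. By (P1), $X\in\mathrm{str}(Q)$. Apply Lemma 2 with $D=\{X\}$.

*Case 2: $m\le q$ and $|M\setminus F|\le q-a$.* Extend $M$ to a $q$-set $Q$, using elements of $F$ first. Either $F\subseteq Q$, or $Q\setminus F=M\setminus F$ and so $|Q\cap F|\ge a$. Thus $Q$ can be drawn, and we conclude as in Case 1.

*Case 3: $m\le q$ and $\ell\le q-a<|M\setminus F|$.* Here $|F\cap M|<a$. We can therefore choose $R$ of size $\min\{a,|F|\}$ with $F\cap M\subseteq R\subseteq F$. Since $X\notin R$, we have $I(R)<I(V)=I(R\cup M)$. Hence some $A\subseteq M\setminus R=M\setminus F$ with $|A|\le\ell$ satisfies $Y\not\perp A\mid R$.

Extend $A$ to a set $C\subseteq V\setminus F$ of size $q-|R|$. If $R=F$, this is clearly possible. Otherwise $|R|=a$, and $M\setminus F$ has enough elements. Then $Y\not\perp C\mid R$, and Lemma 2 gives a variable outside $F$ with positive probability.

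**Necessity.** Use the distribution of Appendix B.1. If $m>q$, no variable of $M_1$ is ever found. Otherwise, the failure of (1) means that $r>q$ and $\ell>q-a$.

Suppose that $F\subseteq G$ and $q-\min\{a,|F|\}\ge\ell$. Then $|F|<a$, so $R=F$, and $|F|\le q-\ell<|G|$. Since $q<p$, the set $C$ can contain a variable $Z\in G\setminus F$ and omit a variable of $M_1$. For such a draw, no variable of $M_1$ is found, while $Z$ is found with positive probability by Lemmas 1 and 2. So $F$ can grow and remain inside $G$.

With positive probability, the chain thus reaches a state $F\subseteq G$ with $q-\min\{a,|F|\}<\ell$. From then on, $|C|<\ell$. By induction over the iterations, $R\subseteq G$, no subspace contains $M_1$, and no variable of $M_1$ is found. ∎

## D Proof of Theorem 2

### D.1 Strongly relevant variables

**Lemma 3.** *If $X$ has zero gain at a node, every other unused variable $Z$ is at least as likely as $X$ to be chosen there.*

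*Proof.* If $X$ is chosen, it comes first in the ordering and all candidates have zero gain. Exchange $X$ and $Z$ in the ordering. Now $Z$ comes first and all other candidates have zero gain, so $Z$ is chosen. This map between orderings is injective. ∎

Let $X\in S=\mathrm{str}(Q)$. By (P3), there is a value $w$ of $S\setminus\{X\}$ such that $P(Y\mid w,X=x)$ depends on $x$. Call a node *good* if $X$ is unused and all used variables of $S$ agree with $w$. By positivity and (P3), good nodes have the following properties.

- A good node is not a leaf.
- A split on a variable of $S\setminus\{X\}$ has one good child.
- A split on a variable outside $S$ has at least two children, all good.
- If all of $S\setminus\{X\}$ has been used, then $X$ has positive gain.

For a good node, let $f$ be the probability that its subtree does not find $X$. Let $\pi_0$ be the probability that the node is split on $X$ with zero gain. Let $\pi_1$ and $\pi_2$ be the probabilities that it is split on a variable of $S\setminus\{X\}$ and of $Q\setminus S$, respectively. We prove two claims by induction on the number of unused variables.

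*Claim 1. If $j$ variables of $S\setminus\{X\}$ are unused, then $f\le j/(j+1)$.*

For $j=0$, the variable $X$ has positive gain until it is used, so $f=0$. For $j\ge1$, we have $\pi_1\ge j\pi_0$, by Lemma 3 or because $\pi_0=0$. Hence
$$f\le\pi_0+\pi_1\frac{j-1}{j}+(1-\pi_0-\pi_1)\frac j{j+1}=\frac j{j+1}+\frac{j\pi_0-\pi_1}{j(j+1)}\le\frac j{j+1}.$$

*Claim 2. Let $\psi_0=1-1/s$ and $\psi_u=(1+u\psi_{u-1}^2)/(u+1)$. If $u$ variables of $Q\setminus S$ are unused, then $f\le\psi_u$.*

For $u=0$, this follows from Claim 1. For $u\ge1$, we have $\pi_2\ge u\pi_0$ in the same way. Sibling subtrees are independent, so
$$f\le\pi_0+\pi_2\psi_{u-1}^2+(1-\pi_0-\pi_2)\psi_u.$$
Since $\pi_0\le(\pi_0+\pi_2)/(u+1)$ and $\psi_{u-1}\le1$, the first two terms sum to at most $(\pi_0+\pi_2)\psi_u$. This proves the claim.

It remains to bound $\psi_u$. Put $v_u=\omega(\psi_u)$. Then $v_0=s-1$, and (P5) with $\beta=1/(u+1)$ gives
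$$v_u\le\frac1u+\frac{u+1}{2u}\,v_{u-1}.$$
By induction, $v_u\le t_u/u+(s-1)(u+1)2^{-u}$, where $t_1=1$ and $t_u=1+\frac{u+1}{2(u-1)}t_{u-1}$.

We have $t_2=5/2$, $t_3=7/2$ and $t_4=47/12$. For $u\ge5$, the coefficient of $t_{u-1}$ is at most $3/4$. Hence $t_u\le4$ for all $u$. The two claims, applied at the root, give (a). ∎

### D.2 All relevant variables

In this proof, relevance is understood in $Q$, and we may assume $k\ge1$. Set
$$\kappa=Kk/q\le1/40,\qquad y=q/k\ge40,\qquad H=\lceil q/2\rceil.$$
Call a node *blank* if all its used variables are irrelevant. By (P2), $Y$ has its marginal law at such a node, so a blank node is not a leaf. Let $N$ be the number of blank nodes at depth $H$.

*Step 1: the subtree of one blank node.* Let $X$ be relevant. By (P2), there are a set $B$ of $j\le k-1$ relevant variables and a value $b$ such that $X$ has positive gain at $B=b$. By (P2) and (P3), this gain remains positive when irrelevant variables are also fixed.

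Starting from a blank node at depth $H$, consider a path that splits on the variables of $B$ in any order, follows the values in $b$, and then splits on $X$. None of its nodes is a leaf, since $Y$ is not constant at the last one.

At each of these nodes, at least $q-H-k\ge q/4$ variables follow the first one in the ordering. Given the first one, another relevant variable is therefore a candidate with probability at most $4\kappa\le1/2$. If there is no such candidate, the first variable is chosen. So one of $i$ prescribed unused variables is chosen with probability at least $i/(2q)$.

It follows that the subtree finds $X$ with probability at least
$$\frac{j!}{(2q)^{j+1}}\ \ge\ \frac{(k-1)!}{(2q)^k}\ \ge\ \gamma:=\frac1{k(2ey)^k}.$$

*Step 2: reduction to a generating function.* Given the first $H$ levels of splits, the $N$ subtrees are independent. Some relevant variable is therefore missed with conditional probability at most
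$$\min\{1,ke^{-\gamma N}\}\le(ke^{-\gamma N})^{1/k}\le\tfrac32\,x^N,\qquad x=e^{-\gamma/k}.$$
Moreover, $\omega(x)=1/(e^{\gamma/k}-1)\le k/\gamma=k^2(2ey)^k$.

*Step 3: the number of blank nodes.* A blank node at depth less than $H$ has more than $q/2$ unused variables. With probability at least $1-\beta$, where $\beta=2\kappa$, all its candidates are irrelevant. It then has at least two blank children, with independent subtrees.

Backward induction on the depth shows that $\mathbb E x^N$ is at most the $H$-th iterate at $x$ of the map $z\mapsto\beta+(1-\beta)z^2$. Iterating (P5) gives
$$\mathbb E x^N\le\frac{2\beta}{1-2\beta}+\frac{\omega(x)}{(2-2\beta)^H}\le\frac{40}{9}\kappa+\frac{k^2(2ey)^k}{1.9^{\,ky/2}}.$$
We have $2k^2y\le(4y)^k$, and $8ey^2\le1.9^{\,y/2}$ for $y\ge40$. The last term is thus at most $1/(2y)\le\kappa/2$. The probability of failure is at most $\frac32\big(\frac{40}9+\frac12\big)\kappa\le8\kappa$. ∎

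## E Proof of Theorem 3

Here $M=\mathrm{str}(V)$. Weakly relevant variables in the subspace may mask variables of $M$. We handle them by conditioning on them first. Fix a state $F$ with $M\not\subseteq F$.

**Lemma 4.** *Let $F\cap M\subseteq R\subseteq F$ and $D\subseteq V^*\setminus(M\cup R)$. There is a set $A\subseteq M\setminus F$ with $1\le|A|\le\ell$ and the following property. If $Q=R\cup C$ with $C\cap(V^*\setminus M)=D$ and $A\subseteq C$, then $\mathrm{str}(Q)$ contains at least $|A|$ variables of $M\setminus F$.*

*Proof.* Let $B=R\cup D$. Since $M\setminus B=M\setminus F$ is nonempty, (P1) gives $I(B)<I(V)=I(B\cup M)$. Take $A\subseteq M\setminus F$ of least size such that $I(B\cup A)>I(B)$. Then $1\le|A|\le\ell$.

For $Q$ as in the statement, put $J=\mathrm{str}(Q)\setminus B$. All relevant variables of $Q\setminus B$ lie in $M\setminus F$, so $J\subseteq M\setminus F$. By (P3),
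$$I(B\cup J)=I(Q)\ge I(B\cup A)>I(B).$$
The choice of $A$ now gives $|J|\ge|A|$. ∎

Below, $D=C\cap(V^*\setminus M)$. Given $R$ and $D$, the set $C\setminus D$ is a uniform subset of size $q-|R|-|D|$ of $V\setminus\big(R\cup(V^*\setminus M)\big)$.

**Part (a).** Since $r\le a$, we have $R=F$. Condition on $D$, take $A$ from Lemma 4, and let $k=|A|$. The sets $F$, $D$ and $A$ are disjoint subsets of $V^*$. So each numerator in the product of (P4) is at least $q-r+1$, and $A\subseteq C$ with conditional probability at least $\rho^{-k}$.

Since $|\mathrm{str}(Q)|\le r$, Theorem 2(a) shows that each variable of $\mathrm{str}(Q)$ is found with probability at least $\sigma=1-\eta(r,q-r)$. The expected increase of $|F\cap M|$ is thus at least $\sigma k\rho^{-k}$. This is at least $\sigma\ell\rho^{-\ell}$, because $\rho\ge2$ and $1\le k\le\ell$.

Summing over the iterations gives
$$m\ \ge\ \sigma\ell\rho^{-\ell}\sum_{t\ge0}\mathbb P(\tau>t)=\sigma\ell\rho^{-\ell}\,\mathbb E\tau.$$

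**Part (b).** Let $\mu=\max\{1,r/q\}$. Since $1\le\mu\le p/q$, we have
$$\mu^j(p/q)^k\le\Gamma(n,k')\qquad\text{whenever }k\le k'\le n\text{ and }j+k\le n.\tag{2}$$
We write $c_\alpha$ for positive constants that depend only on $\alpha$. It suffices to show that $|F\cap M|$ increases with probability at least $c_\alpha^m/\Gamma(m,\ell)$. The summation in (a) then gives $\mathbb E\tau\le m\,c_\alpha^{-m}\,\Gamma(m,\ell)$.

Let $j=|F\cap M|$ and $c=|C|$. We have $a\ge\max\{m,\alpha q/2\}$ and $c\ge\max\{4m,(1-\alpha)q\}$. By (P4), or trivially if $|F|\le a$,
$$\mathbb P(F\cap M\subseteq R)\ge\Big(\frac{\alpha}{2e\mu}\Big)^j.\tag{3}$$
Condition on such a set $R$.

*Suppose that $r>p/4$.* By (P4), $M\setminus F\subseteq C$ with probability at least $((1-\alpha)q/(ep))^{m-j}$. Then $\mathrm{str}(Q)=M$ by (P1), and a given variable of $M\setminus F$ is found with probability at least $1/m$. The probability of an increase is thus at least $c_\alpha^m(q/p)^m$. This is enough, because $\Gamma(m,\ell)\ge4^{-m}(p/q)^m$.

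*Suppose that $r\le p/4$.* As $R\subseteq V^*$, the conditional mean of $|D|$ is at most
$$c\,\frac{r-|R|}{p-|R|}\le\frac{cr}p\le\frac c4.$$
So $|D|\le c/2$ with probability at least $1/2$. Condition on such a set $D$, take $A$ from Lemma 4, and let $k=|A|$.

The set $C\setminus D$ has at least $c/2\ge2m$ elements. By (P4), it contains $A$ with probability at least $((1-\alpha)q/(2ep))^k$. At most $m\le c/4$ of its elements are relevant, so $q-|\mathrm{str}(Q)|\ge(1-\alpha)q/4$.

When $A\subseteq C$, Lemma 4 and Theorem 2(a) show that a variable of $M\setminus F$ is found with probability at least
$$\sigma_\alpha=\inf_{n\ge1}\Big(1-\eta\big(n,\lceil(1-\alpha)n/4\rceil\big)\Big).$$
This infimum is positive, since each term is positive and the terms tend to $1$. The probability of an increase is therefore at least
$$\frac{\sigma_\alpha}{2}\Big(\frac\alpha{2e\mu}\Big)^j\Big(\frac{(1-\alpha)q}{2ep}\Big)^k.$$
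Since $k\le\ell$ and $j+k\le m$, inequality (2) completes the proof. ∎

## F Proof of Theorem 4

Fix $X\in V^*$ and a set $B$ of least size with $Y\not\perp X\mid B$. Let $W=B\cup\{X\}$, so that $|W|\le d+1$. For $\lambda>0$, define
$$\Phi_t=e^{\lambda(|W\setminus F_t|-1)}\,\mathbf 1\{W\not\subseteq F_t\}.$$
This sequence is nonincreasing, with $\Phi_0\le e^{\lambda d}$ and $\mathbb P(X\notin F_T)\le\mathbb E\Phi_T$.

In a state $F$ with $W\not\subseteq F$, apply Proposition 1 to $S=F\cap W$. It gives a set $A\subseteq W\setminus F$ of size $k$, with $1\le k\le L$. Its variables are relevant in every $Q\supseteq S\cup A$. If the tree finds them all, $\Phi$ is multiplied by at most $e^{-\lambda k}$.

**Part (a).** Here $R=F$. As in Appendix E, $A\subseteq C$ with probability at least $\rho^{-k}$. By Theorem 2(b), all of $A$ is then found with probability at least $\sigma=1-8Kr/q$.

For $k\ge1$, we have $1-e^{-\lambda(k+1)}\le2(1-e^{-\lambda k})$. Hence $\rho^{-k}(1-e^{-\lambda k})$ is nonincreasing in $k$. With $\theta=\lambda L$, we obtain
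$$\mathbb E[\Phi_{t+1}\mid F_t]\le\big(1-\sigma\rho^{-L}(1-e^{-\theta})\big)\Phi_t.$$
Put $\Delta=d/L$ and $\Lambda=\ln(r/\delta)$. Using $1-e^{-\theta}\ge\theta/(1+\theta)$ and the hypothesis on $T$, we get
$$\mathbb P(X\notin F_T)\le\exp\Big(\theta\Delta-\frac{\theta}{1+\theta}\big(\sqrt\Delta+\sqrt\Lambda\big)^2\Big).$$
Take $\theta=\sqrt{\Lambda/\Delta}$, or let $\theta\to\infty$ if $d=0$. The right side becomes $e^{-\Lambda}=\delta/r$. A union bound over $V^*$ concludes.

**Part (b).** Let $j=|S|$, so that $j+k\le d+1\le a\le q-a$. As in (3), and by (P4), the event that $S\subseteq R$ and $A\subseteq C$ has probability at least
$$\Big(\frac\alpha{2e\mu}\Big)^j\Big(\frac{(1-\alpha)q}{ep}\Big)^k.$$
Given this event and $R$, the set $C\setminus A$ is uniform in $V\setminus(R\cup A)$. Since $R\cup A\subseteq V^*$, it contains on average at most $qr/p\le q/(160K)$ relevant variables. With probability at least $1/2$, it contains at most $q/(80K)$ of them.

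In that case, $Q$ has at most $2a+q/(80K)\le q/(40K)$ relevant variables. By Theorem 2(b), all of $A$ is then found with probability at least $4/5$.

By (2), $|W\setminus F|$ therefore decreases with probability at least $\pi=c_\alpha^{d+1}/\Gamma(d+1,L)$. Taking $\lambda=\ln2$ gives
$$\mathbb P(X\notin F_T)\le2^de^{-\pi T/2}.$$
This is at most $\delta/r$ once $T\ge(2/\pi)(d+\ln(r/\delta))$, which the hypothesis ensures for a large enough $b_\alpha$. A union bound concludes. ∎

## G Proof of Theorem 5

In each part, we draw the distribution at random from a finite family. After fixing its random bits suitably, we may assume that the procedure is deterministic and succeeds with probability at least $4/5$ over this draw.

**Part (a).** Use Appendix B.1 with $G$ fixed and with $M_0$ and $M_1$ uniform and independent. Define a *reference run* by answering every query with the law described in Lemma 1(i). Its queries and its output do not depend on $(M_0,M_1)$. The true run coincides with it unless some reference query contains $M$.

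A fixed set of at most $q$ inputs contains $M_1$ with probability at most $(2q/p)^\ell$, since $|V\setminus G|\ge p/2$. If $m>\ell$, it contains $M_0$ with probability at most
$$\min\Big\{1,\frac q{r-\ell}\Big\}^{m-\ell}\le\Big(\frac2{\max\{1,r/q\}}\Big)^{m-\ell}.$$
This inequality is clear for $r\le2q$, and follows from $r-\ell\ge r/2$ otherwise. Each reference query thus contains $M$ with probability at most $2^m/\Gamma(m,\ell)$.

A successful output satisfies $F\setminus G=M_1$. There are at least two possible sets $M_1$, so the reference output is successful with probability at most $1/2$. Hence
$$\frac45\le\frac12+\frac{2^m\,T}{\Gamma(m,\ell)},$$
which proves (a).

**Part (b), arbitrary procedures.** Use the distribution $P_h$ of Appendix B.2, with $h=m/\ell$ and uniformly random disjoint blocks. Let $\pi=(q/p)^\ell$.

Call *run $j$* the run of the procedure on $P_j$. It depends only on $A_1,\dots,A_j$. The true run agrees with run $j-1$ up to and including the choice of its first query that contains $W_j$.

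Suppose that some true query contains $W_h$. Then there are times $1\le t_1\le\dots\le t_h\le T$ such that, for every $j$, query number $t_j$ of run $j-1$ contains $W_j$.

Fix these times. The $j$-th of these events depends only on $A_1,\dots,A_j$. Given $A_1,\dots,A_{j-1}$, its probability is at most
$$\prod_{i=(j-1)\ell}^{j\ell-1}\frac{q-i}{p-i}\le\pi.$$
So some true query contains $W_h$ with probability at most
$$\binom{T+h-1}{h}\pi^h\le\big(e\pi(T/h+1)\big)^h.$$

If no true query contains $W_h$, the output is that of run $h-1$. The latter equals $W_h$ with probability at most $1/2$. Hence $\big(e\pi(T/h+1)\big)^h\ge3/10$. This implies $e\pi(T/h+1)\ge3/10$, and so $T\ge h\big(\frac1{10\pi}-1\big)$.

**Part (b), SRS.** Fix the blocks. Let $\tau_j$ be the first iteration whose subspace contains $W_j$, with $\tau_0=1$. No variable of $A_j$ is found before iteration $\tau_j$, so $\tau\ge\tau_h$. We may assume that $\mathbb E\tau_h<\infty$.

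At an iteration $t\le\tau_j$, we have $R\subseteq W_{j-1}$. Given the past and the event $W_{j-1}\subseteq Q$, the set $Q\setminus W_{j-1}$ is therefore uniform in $V\setminus W_{j-1}$. It contains $A_j$ with probability at most $\pi$. Writing $Q_t$ for the subspace at iteration $t$, we get
$$1=\sum_t\mathbb P(\tau_j=t)\le\pi\sum_t\mathbb P(t\le\tau_j,\ W_{j-1}\subseteq Q_t)\le\pi\,\mathbb E[\tau_j-\tau_{j-1}+1].$$
Summing over $j$ gives $\mathbb E\tau\ge h(1/\pi-1)$.

The statement on PC distributions follows from Appendix B.3. ∎
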